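# Dissipate, Correlate, Sample: A Converse H-Theorem for Smooth Mean-Field Samplers on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a mean-field sampler with finitely many particles usually shifts its invariant law. The two-system construction of Chok, Lee, Paulin and Vasil removes the shift when the ensemble only supplies a preconditioner. We determine when it can be removed at all. Consider a smooth positive target $\rho$ on the torus and a McKean–Vlasov diffusion whose coefficients are smooth in the position and in the law. We prove that the diffusion is the limit of $N$-particle diffusions preserving $\rho^{\otimes N}$ exactly if and only if relative entropy with respect to $\rho$ never increases along its solutions. If this entropy contracts at an exponential rate, the particle systems can be chosen so that the entropy of the whole ensemble contracts from every exchangeable initial law, at a rate that approaches the mean-field rate as $N\to\infty$. When the noise is also uniformly elliptic, it suffices to change the coefficients of the usual particle system by $O(1/N)$. If in addition the non-Langevin part of the drift is pairwise and $N$ is large, it suffices to correlate the Brownian motions of the leave-one-out system. We also prove an infinitesimal form of the exactness criterion for a class of equations on $\mathbb R^d$. The constants come from compactness arguments and are not explicit.

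## 1 Introduction

Many current sampling methods move an ensemble of particles that exchange information. They are usually designed and analyzed in the limit of infinitely many particles, where the ensemble follows a nonlinear equation with the target $\rho$ as an equilibrium. A finite ensemble raises two questions. Does it still sample $\rho$? Does it converge as fast as the limit?

A *mean-field sampler* is such a limiting equation. We call an $N$-particle system *exact* if $\rho^{\otimes N}$ is invariant, so that at equilibrium it returns $N$ independent draws from the target. Chok et al. (2025) split an ensemble into two halves that drive each other. Their construction applies to general McKean–Vlasov equations, and they prove that it is exact for Langevin dynamics with a law-dependent preconditioner. In that case the dynamics preserves $\rho$ whichever law is frozen in its coefficients. Repulsion, attraction and most other interactions lack this property.

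There is an obstruction to exactness. Relative entropy with respect to an invariant law cannot increase under a Markov process. A limit of exact systems must therefore satisfy an *H-theorem*: the function $t\mapsto \mathrm{KL}(\mu_t|\rho)$ is nonincreasing along every solution. We show that for smooth equations on the torus this is the only obstruction.

For a smooth positive target on the torus and coefficients that are smooth in the sense of Assumption 1, our contributions are as follows.

- We prove a **converse to the H-theorem**. An equation has exact particle versions if and only if it never increases relative entropy. No gradient structure, convexity, ellipticity or weakness of the interaction is assumed (Theorem 1).
- We prove that **the mean-field rate passes to the finite ensemble**. Exponential contraction of mean-field entropy gives exponential contraction of the full $N$-particle entropy for exchangeable laws. There is no prefactor and no error floor, and the loss in the rate vanishes as $N\to\infty$ (Theorems 1 and 2).
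- We identify **the role of noise correlation**. In an exact system with independent noises, such as an exact two-system diffusion, the non-Langevin drift cannot dissipate entropy in the limit (Proposition 6). For uniformly elliptic, exponentially contracting equations in which this drift is pairwise, correlating the noises is enough for exactness at all large $N$ (Theorem 7).

Theorem 8 extends the exactness criterion, in infinitesimal form, to a class of equations on $\mathbb R^d$.

**Paper overview.** Sections 2 and 3 review earlier work and fix the setting. Section 4 states the main theorems and gives the construction. Section 5 draws consequences for samplers, and Section 6 gives three examples. The longer proofs are in Appendix A.

*Notation*: Except in Theorem 8, the state space is $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ and $\rho$ is a smooth positive probability density. We write $\mathcal P$ for the probability measures with the weak topology, $\mathcal W_1$ for the Wasserstein distance, and $\delta_{\mathbf x}$ for the empirical measure of $\mathbf x=(x_1,\dots,x_N)$. The set $\mathcal P_+$ consists of the laws $\mu=r\rho$ with $r$ smooth and positive. For these, $w_\mu=\nabla\log r$ and $I(\mu)=\int|w_\mu|^2d\mu$. We put $H=\mathrm{KL}(\cdot|\rho)$ and $H_N=\mathrm{KL}(\cdot|\rho^{\otimes N})$. The norm of $L^2(\mu;\mathbb R^d)$ is $\|\cdot\|_\mu$. The adjoint of the gradient in $L^2(\rho)$ is $\nabla^*v=-\operatorname{div}v-v\cdot\nabla\log\rho$, applied to matrices row by row. Constants $C$ may change between lines and never depend on $N$.

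## 2 Related Work

**Exact Ensemble Samplers.** Covariance-preconditioned Langevin dynamics has been made exact by a drift correction, by leaving one particle out (Nüsken and Reich, 2019; Garbuno-Inigo et al., 2020), and by the two-system split (Chok et al., 2025). Tan and Chen (2026) prove geometric ergodicity for the affine invariant system. Sprungk et al. (2023) obtain exactness through Metropolis steps. Gallego and Ríos Insua (2018) add correlated noise to Stein variational gradient descent (SVGD; Liu and Wang, 2016); see also Duncan et al. (2023). The diffusions in these works fit the recipe of Ma et al. (2015), which we also use in Lemma 3. Each starts from an equation that is already written with a positive mobility operator. Our task is to produce such an operator from the H-theorem alone. Nüsken and Pavliotis (2019) correlate the noises of copies of a sampler for a different purpose, variance reduction.

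**Lyapunov Functions and Gradient Structures.** Mielke et al. (2014) derive gradient structures from reversible particle systems. In finite dimensions, Bárta et al. (2012) and Brooks and Maas (2024) construct a metric from a strict Lyapunov function. Proposition 4 is related in spirit. It works on the space of measures, remains smooth at equilibrium and at atomic measures, and allows a nonsymmetric operator. Its proof adapts the penalization argument of Finsler (1937).

**Finite-Particle Bias and Uniform Rates.** For the usual particle system, the weak bias has an expansion in $1/N$ that can be extrapolated to any fixed order (Chassagneux et al., 2022). The preprint arXiv:2612.13331 removes the leading bias of mean-field Gibbs measures. Delgadino et al. (2023) conjectured that the log-Sobolev constants of such Gibbs measures converge to the mean-field constant, and Bauerschmidt et al. (2025) give a free-energy criterion for uniform bounds. Theorem 2 proves the analogous convergence for our systems, in which the measure is a product and the interaction lies in the Dirichlet form. It does not address the Gibbs case. The proof uses the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). It also uses the hierarchy of conditional entropies with which Ren and Wang (2024) study the size of chaos.

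## 3 Background

### 3.1 Mean-Field Samplers

We study

$$d\overline X_t=b(\overline X_t,\mu_t)\,dt+\sqrt2\,\sigma(\overline X_t,\mu_t)\,dW_t,\qquad \mu_t=\mathrm{Law}(\overline X_t),\tag{1}$$

where $\sigma$ is a $d\times d$ matrix, and we set $a=\sigma\sigma^\top$.

Call $F:\mathbb T^m\times\mathcal P\to\mathbb R$ *regular* if there are functions $F^{(l)}$ on $\mathbb T^{m+l}\times\mathcal P$, $l\ge0$, with $F^{(0)}=F$, whose spatial derivatives of all orders are jointly continuous and which satisfy

$$F^{(l)}(z,\nu)-F^{(l)}(z,\mu)=\int_0^1\!\!\int F^{(l+1)}\big(z,y,\mu+s(\nu-\mu)\big)\,(\nu-\mu)(dy)\,ds.$$

Any smooth function of $z$ and of finitely many integrals $\int\phi(z,y)\mu(dy)$, with $\phi$ smooth, is regular. A regular function is Lipschitz in $z$ and in $\mathcal W_1$. It satisfies $\nabla_{x_j}F(z,\delta_{\mathbf x})=N^{-1}\nabla_yF^{(1)}(z,x_j,\delta_{\mathbf x})$.

**Assumption 1.** *The entries of $b$ and $\sigma$ are regular.*

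Equation (1) is then well posed (Sznitman, 1991). We call it *uniformly elliptic* if $a\succeq a_0\mathrm{Id}$ for some $a_0>0$. Its generator splits as

$$L_\mu f=b\cdot\nabla f+a:\nabla^2f=-\nabla^*(a\nabla f)+u\cdot\nabla f,\qquad u:=b+\nabla^*a.\tag{2}$$

The first term is a preconditioned Langevin generator, and we call $u$ the *non-Langevin drift*. The overdamped samplers of Chok et al. have $a=C(\mu)$ and $u=0$. For $\mu=r\rho\in\mathcal P_+$, the *entropy dissipation* is

$$D(\mu):=-\int L_\mu\log r\,d\mu=\int w_\mu\cdot a(\cdot,\mu)w_\mu\,d\mu-\int u(\cdot,\mu)\cdot w_\mu\,d\mu.\tag{3}$$

### 3.2 Particle Versions

Consider, for each $N\ge2$, a diffusion $\mathbf X_t$ on $\mathbb T^N$ with generator

$$\mathcal L_N=\sum_i b^N_i\cdot\nabla_i+\sum_{i,j}a^N_{ij}:\nabla_i\nabla_j.$$

We require the coefficients to be smooth, the matrix $a^N=(a_{ij}^N)$ to be symmetric positive semidefinite, and $\mathcal L_N$ to commute with relabeling of the particles.

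**Definition.** The sequence is a *particle version* of (1) if

$$\varepsilon_N:=\sup_{\mathbf x}\max_{i\ne j}\Big\{|b_i^N(\mathbf x)-b(x_i,\delta_{\mathbf x})|+|a_{ii}^N(\mathbf x)-a(x_i,\delta_{\mathbf x})|+|a_{ij}^N(\mathbf x)|\Big\}\longrightarrow0.\tag{4}$$

It is *exact* if $\rho^{\otimes N}$ is invariant for every $N$.

Every particle version propagates chaos: if $\mathbf X_0\sim\mu_0^{\otimes N}$, then $\delta_{\mathbf X_t}\to\mu_t$ in probability (Lemma 13).

For smooth $f>0$ we have $f\mathcal L_N\log f=\mathcal L_Nf-f\,\nabla\log f\cdot a^N\nabla\log f$. An exact system therefore satisfies

$$-\int f\,\mathcal L_N\log f\,d\rho^{\otimes N}=\mathcal E_N(f):=\int\nabla\log f\cdot a^N\nabla\log f\;f\,d\rho^{\otimes N}\ge0.\tag{5}$$

If $a^N$ is also positive definite, the law at time $t>0$ has a smooth positive density $f_t$ with respect to $\rho^{\otimes N}$, and its entropy has derivative $-\mathcal E_N(f_t)$.

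## 4 A Correlated-Noise Approach for McKean–Vlasov Equations

### 4.1 Main Results

We compare the two properties

$$H(\mu_t)\le e^{-2\lambda t}H(\mu_0)\quad\text{for all }\mu_0\in\mathcal P\text{ and }t\ge0,\tag{6}$$

$$H_N(\mathrm{Law}\,\mathbf X_t)\le e^{-2\lambda_Nt}H_N(\mathrm{Law}\,\mathbf X_0)\quad\text{for all exchangeable }\mathbf X_0\text{ and }t\ge0.\tag{7}$$

**Theorem 1 (Converse H-theorem).** *Let Assumption 1 hold on $\mathbb T$ and let $\lambda\ge0$. Then (6) holds if and only if (1) has an exact particle version that satisfies (7) with $\liminf_N\lambda_N\ge\lambda$. In particular, an exact particle version exists if and only if $H(\mu_t)$ is nonincreasing along every solution.*

**Theorem 2 (Elliptic equations).** *Let Assumption 1 hold on $\mathbb T$ and let (1) be uniformly elliptic. Suppose that the largest rate $\lambda_*$ in (6) is positive. Then (1) has an exact particle version with the following properties.*

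1. *The error in (4) is $\varepsilon_N=O(1/N)$.*
2. *The largest rate $\lambda_N$ in (7) converges to $\lambda_*$.*
3. *For some $c>0$, inequality (7) holds with rate $c$ for all $N$ and all initial laws, exchangeable or not.*

Exchangeability costs nothing when only ensemble averages are used, because the particles can be relabeled at random at time zero.

### 4.2 The Construction

Property (6) implies $D\ge2\lambda H$ on $\mathcal P_+$ (Appendix A.4). In this subsection we assume only that $b$ and $a\succeq0$ are regular and that $D\ge0$ on $\mathcal P_+$.

Let $u_0=u(\cdot,\rho)$. For smooth $g$ with $\int g\,d\rho=0$, formula (3) gives $D((1+tg)\rho)=-t\int u_0\cdot\nabla g\,d\rho+O(t^2)$. Hence $\nabla^*u_0=0$.

Call a regular matrix kernel $K$ *admissible* if

$$u(x,\mu)=u_0(x)-\int\nabla_y^*K(x,y,\mu)\,\mu(dy)\qquad\text{for all }x,\mu.\tag{8}$$

Such a kernel always exists. For $h$ with $\int h\,d\rho=0$, put $\mathcal Gh=-\rho^{-1}\nabla\Delta^{-1}(\rho h)$, so that $\nabla^*\mathcal Gh=h$. The operator $\nabla\Delta^{-1}$ is convolution with an integrable kernel, so $\mathcal G$ is bounded in the supremum norm and preserves regularity. Let $B(x,y,\mu)$ be $\int_0^1u^{(1)}(x,y,\rho+s(\mu-\rho))\,ds$ minus its $\rho$-mean in $y$. Then $u-u_0=\int B\,\mu(dy)$, and $A:=-\mathcal G_yB$ is admissible.

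To a kernel $K$ we associate the quadratic form

$$Q^K_\mu(v)=\int v\cdot a(\cdot,\mu)v\,d\mu+\iint v(x)\cdot K(x,y,\mu)v(y)\,\mu(dx)\mu(dy).$$

For admissible $K$, integration by parts in (8) gives $D(\mu)=Q_\mu^K(w_\mu)$. We also associate to $K$ the operator

$$\mathcal L_NF=\sum_iu_0(x_i)\cdot\nabla_iF-\sum_{i,j}\nabla_j^*\big(M_{ij}^\top\nabla_iF\big),\qquad M_{ij}=a(x_i,\delta_{\mathbf x})\mathbf 1_{i=j}+\frac1NK(x_i,x_j,\delta_{\mathbf x}).\tag{9}$$

**Lemma 3.** *Let $K$ be admissible, and suppose that $Q^K_\mu(v)\ge c\|v\|_\mu^2$ for all $\mu$ and $v$, with $c>0$. Then (9) is an exact particle version of (1), with $a^N\succeq c\,\mathrm{Id}$ and $\varepsilon_N=O(1/N)$.*

*Proof.* The diffusion matrix is $a^N=(M+M^\top)/2$. When the $x_i$ are distinct, $v\cdot a^Nv=NQ^K_{\delta_{\mathbf x}}(v)\ge c|v|^2$. This bound extends to all $\mathbf x$ by continuity. Each term of (9) integrates to zero against $\rho^{\otimes N}$, which gives invariance.

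The drift is $b_i^N=u_0(x_i)-\sum_j\nabla_j^*M_{ij}$. First let the derivatives act only on the space variable of $a$ and the second space variable of $K$. By (2) and (8), the result is $b(x_i,\delta_{\mathbf x})$. The remaining derivatives act on the measure arguments and, for $j=i$, on the first variable of $K$. They add up to $N^{-1}$ times a fixed regular function of $(x_i,\delta_{\mathbf x})$. ∎

The difficulty is positivity. The H-theorem controls $Q^A_\mu$ on the single vector $w_\mu$, and only for measures with a density. Lemma 3 needs all vectors, and it needs them at atomic measures. We gain the missing directions by adding a kernel that does not affect (8).

Let $k(x)=\sum_{\xi\in\mathbb Z^d}e^{-|\xi|^2}e^{i\xi\cdot x}$. Then $\langle j,j'\rangle_k=\langle j,k*j'\rangle$ is an inner product on vector-valued distributions. Define the distribution $J_\mu$ by $\langle J_\mu,\zeta\rangle=\int\nabla^*\zeta\,d\mu$. Thus $J_\mu=\rho\nabla(\mu/\rho)$, which vanishes only for $\mu=\rho$. Put $S_\mu=k*J_\mu$, so that $-S_\mu$ is the SVGD velocity field. Set

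$$\Gamma(x,y,\mu)=\|J_\mu\|_k^2\,k(x-y)\,\mathrm{Id}-S_\mu(x)S_\mu(y)^\top+\frac{(\mathrm{Id}+\nabla^2k-\Delta k\,\mathrm{Id})(x-y)}{\rho(x)\rho(y)}.\tag{10}$$

This kernel is regular and does not depend on the equation. It satisfies $\int\nabla_y^*\Gamma\,\mu(dy)=0$. Indeed, the first two terms contribute $\|J_\mu\|_k^2S_\mu(x)$ with opposite signs, and the rows of the numerator in the third are divergence free. Hence $A+\Lambda\Gamma$ is admissible for every $\Lambda$.

**Proposition 4 (Positivity).** *Suppose that $a\succeq c\,\mathrm{Id}$ and $D\ge cI$ on $\mathcal P_+$, with $c>0$. For every $c'<c$ there is $\Lambda_0$ such that*

$$Q_\mu^{A+\Lambda\Gamma}(v)\ge c'\|v\|_\mu^2\qquad\text{for all }\Lambda\ge\Lambda_0,\ \mu\in\mathcal P,\ v\in L^2(\mu;\mathbb R^d).$$

**Proposition 5 (Transfer of the rate).** *Let $K$ be as in Lemma 3, and suppose that $D\ge2\lambda H$ on $\mathcal P_+$, with $\lambda\ge0$. There are $\lambda_N\ge0$ with $\liminf_N\lambda_N\ge\lambda$ such that the system (9) satisfies*

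$$\mathcal E_N(f)\ge2\lambda_NH_N(f\rho^{\otimes N})$$

*for every smooth, positive, symmetric probability density $f$ with respect to $\rho^{\otimes N}$.*

The proofs are in Appendices A.2 and A.3. Theorems 1 and 2 are deduced in Appendix A.4.

## 5 A Correlated-Noise Approach for Samplers

### 5.1 Samplers with Independent Noises

The two-system approximation of (1) due to Chok et al. is

$$\begin{aligned}dX^i_t&=b(X^i_t,\delta_{\mathbf Y_t})\,dt+\sqrt2\,\sigma(X_t^i,\delta_{\mathbf Y_t})\,dW_t^{X,i},\\ dY^i_t&=b(Y^i_t,\delta_{\mathbf X_t})\,dt+\sqrt2\,\sigma(Y_t^i,\delta_{\mathbf X_t})\,dW_t^{Y,i},\end{aligned}\tag{11}$$

with $2N$ independent Brownian motions.

**Proposition 6.** *Let Assumption 1 hold. Suppose that (11) preserves $\rho^{\otimes 2N}$ for infinitely many $N$, or that (1) has an exact particle version with $a^N_{ij}=0$ for $i\ne j$. Then*

$$D(\mu)=\int w_\mu\cdot a(\cdot,\mu)w_\mu\,d\mu\qquad\text{for all }\mu\in\mathcal P_+.$$

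*In particular, any rate in (6) is at most the spectral gap of the one-particle generator $-\nabla^*(a(\cdot,\rho)\nabla)$.*

*Proof.* Let $\mu=r\rho\in\mathcal P_+$. Apply the generator to the product of $r$ over all particles, and integrate against the invariant law. No mixed derivatives occur, so

$$0=\sum_i\mathbb E\left[\frac{b_i\cdot\nabla r(Z^i)+a_{ii}:\nabla^2r(Z^i)}{r(Z^i)}\right].$$

Here the particles $Z^i$ are independent with law $\mu$, and $b_i,a_{ii}$ are their coefficients. Divide by the number of particles and use the law of large numbers. This gives $0=\int L_\mu r\,d\rho=\int u\cdot w_\mu\,d\mu$, and (3) proves the identity. For the last claim, insert $\mu=(1+tg)\rho$ into $D\ge2\lambda H$ and let $t\to0$. ∎

### 5.2 Changing Only the Noise

Let $\mathbf X^{-i}$ denote the ensemble without particle $i$.

**Theorem 7.** *Assume the hypotheses of Theorem 2, and let $u(x,\mu)=\int\beta(x,y)\,\mu(dy)$ for a smooth $\beta$. For all large $N$ there is a diffusion of the form*

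$$dX_t^i=b(X_t^i,\delta_{\mathbf X_t^{-i}})\,dt+\sqrt2\,\sigma(X_t^i,\delta_{\mathbf X_t^{-i}})\,dW_t^i,\qquad i=1,\dots,N,\tag{12}$$

*with invariant law $\rho^{\otimes N}$. Each $W^i$ is a standard Brownian motion. For $i\ne j$, the correlation $d\langle W^i,W^j\rangle_t/dt$ is a smooth function of $\mathbf X_t$ of size $O(1/N)$. Moreover, (7) holds with $\lambda_N\to\lambda_*$.*

Each particle thus solves its usual equation, and only the joint law of the noises has changed. The proof is in Appendix A.5.

### 5.3 Targets on $\mathbb R^d$

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. On $\mathbb R^d$ we define particle versions as before, except that the drift error in (4) is divided by $\langle x_i\rangle$.

**Assumption 2.** *The target is $\rho\propto e^{-U}$, where $U$ is smooth, its derivatives of order at least two are bounded, and $x\cdot\nabla U(x)/|x|\to\infty$ as $|x|\to\infty$. The drift is*

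$$b=-\nabla^*a-\int\nabla_y^*A(\cdot,y,\mu)\,\mu(dy).$$

*The symmetric matrix $a\succeq0$ and the kernel $A$ depend on $\mu$ only through a vector $m=\int\phi\,d\mu\in\mathbb R^p$. The functions $\phi$, $a(x,m)$ and $\langle y\rangle A(x,y,m)$ are smooth and bounded, with all derivatives bounded.*

Here we define $D(\mu)=Q_\mu^A(w_\mu)$ for every $\mu$ of finite Fisher information, meaning that $\sqrt{d\mu/d\rho}\in W^{1,2}(\rho)$.

**Theorem 8.** *Under Assumption 2, an exact particle version on $\mathbb R^d$ exists if and only if $D\ge0$. If $a\succeq c\,\mathrm{Id}$ and $D\ge cI$, then for each $c'\in(0,c)$ there is one with $\varepsilon_N=O(1/N)$ and $a^N\succeq c'\mathrm{Id}$.*

In the second case, a log-Sobolev inequality for $\rho$ tensorizes to one for $\mathcal E_N$ with a constant independent of $N$. We do not prove the sharp rate on $\mathbb R^d$. The proof of Theorem 8 is in Appendix A.6.

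## 6 Examples

All three examples are on the torus with $a=\mathrm{Id}$ and $\kappa>0$.

**Stein repulsion.** Take $b=\nabla\log\rho-\kappa S_\mu$, which is Langevin dynamics combined with SVGD. Banerjee and Kim (2026) study convergence and propagation of chaos for such dynamics. The kernel $K=\kappa k(x-y)\mathrm{Id}$ is admissible and already positive. System (9) is then the known correlated-noise form of SVGD with a Langevin term added. Its dissipation is $D=I+\kappa\|J_\mu\|_k^2$, and the best rate $\lambda_*(\kappa)$ tends to infinity with $\kappa$ (see the end of Appendix A.1). By Proposition 5, large exchangeable ensembles inherit this acceleration. By Proposition 6, no equation with $a=\mathrm{Id}$ that is realized exactly with independent noises has a rate in (6) above the Langevin spectral gap.

**The Kuramoto model.** Let $d=1$, let $\rho$ be uniform, and take $b(x,\mu)=-\kappa\int\sin(x-y)\,\mu(dy)$. With $m=|\int e^{ix}d\mu|$ we have $D=I-\kappa m^2$. The log-Sobolev inequality on the circle reads $I\ge2H$ (Weissler, 1980). The bound $\log\int e^{t\cos x}d\rho\le t^2/4$ and the variational formula for entropy give $H\ge m^2$. Hence $D\ge(2-\kappa)H$.

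Theorem 7 therefore applies for every $\kappa<2$, which is the whole subcritical range. For large $N$, suitably correlated noises make the oscillators exactly independent at equilibrium. The correction $\Gamma$ matters here: the natural kernel $A=-\kappa\cos(x-y)$ gives $Q^A_{\delta_0}(1)=1-\kappa$, which is negative for $\kappa>1$.

For $\kappa>2$ we have $D((1+t\cos x)\rho)<0$ for small $t\neq0$. Applying (5) to the corresponding product density shows that no correlation makes (12) exact, for any $N$.

**A convergent sampler with no exact version.** Let $\phi\neq0$ be smooth, with $\int\phi\,d\rho=0$, and not an eigenfunction of $\nabla^*\nabla$. Take $b=\nabla\log\rho-\kappa(\int\phi\,d\mu)\nabla\phi$. This is the mean-field Langevin dynamics of the convex functional $H(\mu)+\frac\kappa2(\int\phi\,d\mu)^2$, so it converges to $\rho$ (Chizat, 2022). Its dissipation is

$$D(\mu)=I(\mu)+\kappa\int\phi\,d\mu\int\nabla^*\nabla\phi\,d\mu.$$

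The functions $\phi$ and $\nabla^*\nabla\phi$ are linearly independent and have $\rho$-mean zero. Some $\mu\in\mathcal P_+$ therefore gives the two integrals opposite signs. For large $\kappa$ this makes $D(\mu)<0$, and by Theorem 1 there is no exact particle version.

## 7 Conclusion

For smooth mean-field diffusions on the torus, the mean-field entropy answers both questions of the introduction. Its monotonicity decides whether exact finite ensembles exist. Its contraction rate is the best that exact exchangeable ensembles can attain as $N\to\infty$, and they can be built to attain it.

The results concern continuous time and give no complexity bounds. We have not quantified $\Lambda_0$ or the speed at which $\lambda_N$ converges, and both may depend badly on the dimension and the target. Finding $A$ requires solving a linear divergence equation unless the drift is already given in the form (8). Quantitative bounds, the sharp rate on $\mathbb R^d$, and kinetic dynamics are not treated here.

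## Appendix A. Detailed Proofs

### A.1 Preliminaries

We use the log-Sobolev inequality $H\le C_0I$. It holds for every smooth positive density on $\mathbb T$, and it holds for $\rho^{\otimes N}$ with the same constant.

**Finite Fisher information.** Let $\mathcal P_F$ be the set of laws $\psi^2\rho$ with $0\le\psi\in W^{1,2}$, and put $w_\mu=2\nabla\psi/\psi$. For admissible $K$,

$$Q_\mu^K(w_\mu)=4\int\nabla\psi\cdot a\nabla\psi\,d\rho+4\iint(\psi\nabla\psi)(x)\cdot K(x,y,\mu)(\psi\nabla\psi)(y)\,\rho(dx)\rho(dy).$$

This expression is continuous in $\psi\in W^{1,2}$. So are $I$ and, by the Sobolev embedding, $H$. Smooth positive functions are dense among the nonnegative ones. Hence the inequalities $D\ge cI$ and $D\ge2\lambda H$ extend from $\mathcal P_+$ to $\mathcal P_F$.

If $J_\mu=w\mu$ with $w\in L^2(\mu;\mathbb R^d)$, then $\mu\in\mathcal P_F$ and $w=w_\mu$. To see this, note that the gradient of $\mu/\rho$ is a finite measure, so $\mu/\rho$ is a function $r$ of bounded variation. Then $\nabla r=rw\in L^1$. Apply the chain rule to $\sqrt{r+\eta}$ and let $\eta\downarrow0$.

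**Linearization.** For smooth $g$ with $\int g\,d\rho=0$ and $\mu=(1+tg)\rho$,

$$t^{-2}\big(D(\mu),I(\mu),H(\mu)\big)\to\Big(Q_\rho^K(\nabla g),\ \|\nabla g\|_\rho^2,\ \tfrac12\textstyle\int g^2d\rho\Big)\qquad(t\to0).\tag{13}$$

Inequalities between these limits extend to mean-zero $g\in W^{1,2}$ by density.

**Lemma 9 (Compactness).** *Let $\mu_n\in\mathcal P_+\setminus\{\rho\}$ satisfy $I(\mu_n)\le CH(\mu_n)$, and put $t_n=\frac12I(\mu_n)^{1/2}$. Then $t_n$ is bounded. Along a subsequence, $\mu_n\to\mu$ and $J_{\mu_n}/t_n\to v\mu$ weakly as measures, and $H(\mu_n)/t_n^2\to h$. One of the following holds.*

*(a) $\mu\in\mathcal P_F$, $v=w_\mu/t$ and $h=H(\mu)/t^2$, for some $t>0$.*

*(b) $\mu=\rho$, $v=2\nabla g$ and $h=2\int g^2d\rho$, for some mean-zero $g\in W^{1,2}$.*

*Proof.* Fix $p>2$ such that $W^{1,2}$ embeds compactly in $L^p$. Write $\mu_n=\psi_n^2\rho$. Jensen's inequality gives

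$$H(\mu_n)\le\tfrac2{p-2}\log\int\psi_n^p\,d\rho\le C+C\log(1+I(\mu_n)),$$

so $t_n$ is bounded.

Put $g_n=(\psi_n-1)/t_n$, so that $\|\nabla g_n\|_\rho=1$. By the Poincaré inequality,

$$\int(\psi_n-1)^2d\rho=2\Big(1-\int\psi_n\,d\rho\Big)\le2\operatorname{Var}_\rho\psi_n\le Ct_n^2.$$

Along a subsequence, therefore, $t_n\to t\ge0$ and $g_n\to g$ weakly in $W^{1,2}$ and strongly in $L^p$. Let $\psi=1+tg$ and $\mu=\psi^2\rho$. Then $J_{\mu_n}/t_n=2\psi_n\nabla g_n\,\rho$ converges weakly to $2\psi\nabla g\,\rho$.

The function $\chi(s)=(s^2\log s^2-s^2+1)/(s-1)^2$ extends continuously to $[0,\infty)$, grows logarithmically, and has $\chi(1)=2$. By uniform integrability,

$$H(\mu_n)/t_n^2=\int g_n^2\chi(\psi_n)\,d\rho\to\int g^2\chi(\psi)\,d\rho.$$

If $t>0$, this is (a). If $t=0$, it is (b), since $2\int g_n\,d\rho=-t_n\int g_n^2\,d\rho\to0$. ∎

This also proves the claim made in the Stein example. If $\lambda_*(\kappa)$ stayed bounded, there would be $\mu_n\in\mathcal P_+\setminus\{\rho\}$ with $I(\mu_n)+n\|J_{\mu_n}\|_k^2\le CH(\mu_n)$. The limit in Lemma 9 would have $v=0$, and hence $h=0$ in both cases. This contradicts $4\le Ch$.

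### A.2 Positivity of the Diffusion Matrix

*Proof of Proposition 4.* For a finite vector measure $j$, let $\Gamma_\mu[j]=\iint j(dx)\cdot\Gamma(x,y,\mu)j(dy)$, and put $q_\xi=\int e^{-i\xi\cdot x}\rho(x)^{-1}j(dx)$. By (10),

$$\Gamma_\mu[j]=\Big(\|J_\mu\|_k^2\|j\|_k^2-\langle J_\mu,j\rangle_k^2\Big)+\Big(|q_0|^2+\sum_\xi e^{-|\xi|^2}\big(|\xi|^2|q_\xi|^2-|\xi\cdot q_\xi|^2\big)\Big).\tag{14}$$

Both brackets are nonnegative. The first vanishes exactly when $j$ and $J_\mu$ are linearly dependent. The second vanishes exactly when $j/\rho$ is the gradient of a distribution on $\mathbb T$. Since $\Gamma_\mu[j]\ge0$, it suffices to find one value of $\Lambda$ that works.

Suppose none does. Then there are $\mu_n$ and $v_n$ with $\|v_n\|_{\mu_n}=1$ such that, with $j_n=v_n\mu_n$,

$$Q^A_{\mu_n}(v_n)+n\,\Gamma_{\mu_n}[j_n]<c'.\tag{15}$$

The first term is bounded below, so $\Gamma_{\mu_n}[j_n]\to0$. The measures $j_n$ have total variation at most one. Pass to a subsequence along which $\mu_n\to\mu$ and $j_n\to j$ weakly.

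For continuous $\zeta$ we have $|\int\zeta\cdot dj|\le\|\zeta\|_\mu$, so $j=v\mu$ for some $v\in L^2(\mu;\mathbb R^d)$. The kernels $A(\cdot,\cdot,\mu_n)$ and $\Gamma(\cdot,\cdot,\mu_n)$ converge uniformly, so their double integrals against $j_n$ converge. In particular $\Gamma_\mu[j]=0$.

Put $\tilde a_n=a(\cdot,\mu_n)-c\,\mathrm{Id}\succeq0$. For continuous $\zeta$,

$$\int v_n\cdot\tilde a_nv_n\,d\mu_n\ge2\int\tilde a_n\zeta\cdot dj_n-\int\zeta\cdot\tilde a_n\zeta\,d\mu_n.$$

Let $n\to\infty$ and then let $\zeta\to v$ in $L^2(\mu)$. Together with (15), this gives

$$Q_\mu^A(v)-c\|v\|_\mu^2\le\liminf_n\big(Q^A_{\mu_n}(v_n)-c\big)\le c'-c<0.\tag{16}$$

In particular $j\ne0$.

If $\mu=\rho$, the second bracket of (14) shows that $v=\nabla g$ with $g\in W^{1,2}$. Then (13) and $D\ge cI$ contradict (16).

If $\mu\ne\rho$, then $J_\mu\ne0$, and the first bracket gives $j=tJ_\mu$ with $t\ne0$. Hence $\mu\in\mathcal P_F$ and $v=tw_\mu$. The left side of (16) equals $t^2(D(\mu)-cI(\mu))\ge0$, which is again a contradiction. ∎

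### A.3 Transfer of the Rate

Assume the hypotheses of Proposition 5. We may take $\lambda>0$. Write $Q=Q^K$, and let $Q_\mu(v,\zeta)=\int v\cdot T_\mu\zeta\,d\mu$ be its symmetric bilinear form, where

$$T_\mu\zeta(x)=a(x,\mu)\zeta(x)+\frac12\int\big(K(x,y,\mu)+K(y,x,\mu)^\top\big)\zeta(y)\,\mu(dy).$$

Regularity gives

$$\|T_\nu\zeta-T_\mu\zeta\|_\infty\le C\|\zeta\|_{C^1}\mathcal W_1(\nu,\mu),\qquad|Q_\nu(\zeta)-Q_\mu(\zeta)|\le C\|\zeta\|_{C^1}^2\mathcal W_1(\nu,\mu).\tag{17}$$

By Kantorovich duality and the Arzelà–Ascoli theorem, for each $\eta>0$ there are finitely many bounded functions $\phi_l$ such that

$$\mathcal W_1(\nu,\mu)\le\eta+\sum_l\Big|\int\phi_l\,d(\nu-\mu)\Big|\qquad\text{for all }\nu,\mu\in\mathcal P.\tag{18}$$

We will condition on some of the particles and apply the mean-field inequality to the conditional law of the next one. To avoid an error floor, every error must be bounded by a multiple of the Fisher information. The first step replaces $w_\mu$ by a smooth field of the appropriate size.

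**Lemma 10 (Smooth test fields).** *For each $\varepsilon>0$ there is $R$ with the following property. For every $\mu\in\mathcal P_+$ there is a smooth field $\zeta$ such that $\|\zeta\|_{C^1}^2\le R\min\{1,I(\mu)\}$ and*

$$2Q_\mu(w_\mu,\zeta)-Q_\mu(\zeta)\ge2\lambda H(\mu)-\varepsilon I(\mu).\tag{19}$$

*Proof.* Suppose that $\mu_n$ has no such field with $R=n$. Since $\zeta=0$ fails, $\varepsilon I(\mu_n)<2\lambda H(\mu_n)$, and Lemma 9 applies. Its limit satisfies $Q_\mu(v)\ge2\lambda h$. In case (a) this is the inequality $D\ge2\lambda H$ on $\mathcal P_F$, and in case (b) it follows from (13).

Choose a smooth $\zeta$ with $Q_\mu(v-\zeta)\le\varepsilon$. Insert $\mu_n$ and $t_n\zeta$ into (19) and divide by $t_n^2$. The left side becomes

$$2\langle J_{\mu_n}/t_n,T_{\mu_n}\zeta\rangle-Q_{\mu_n}(\zeta)\longrightarrow Q_\mu(v)-Q_\mu(v-\zeta)\ge2\lambda h-\varepsilon.$$

The right side tends to $2\lambda h-4\varepsilon$, so (19) holds for large $n$. Since $I(\mu_n)=4t_n^2$ is bounded, we also have $\|t_n\zeta\|_{C^1}^2\le n\min\{1,I(\mu_n)\}$ for large $n$. This is a contradiction. ∎

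For a smooth positive symmetric density $f$ on $\mathbb T^n$, let $\mathbf X\sim f\rho^{\otimes n}$ and $V_i=\nabla_i\log f(\mathbf X)$. The points $X^i$ are almost surely distinct, so $V$ defines an element of $L^2(\delta_{\mathbf X};\mathbb R^d)$. The Fisher information and the dissipation per particle are

$$\mathcal I(f)=\mathbb E|V_1|^2,\qquad\mathcal D(f)=\mathbb E\,Q_{\delta_{\mathbf X}}(V)=\frac1n\mathcal E_n(f)\ge c\,\mathcal I(f).$$

**Lemma 11 (Nearly independent ensembles).** *For each $\varepsilon>0$ there are $n_0\ge2$ and $C_\varepsilon$ such that, for all $n\ge n_0$ and all $f$ as above,*

$$2\lambda H(\mu)\le\mathcal D(f)+3\varepsilon\,\mathcal I(f)+C_\varepsilon\,\mathfrak m.$$

*Here $\mu$ is the law of $X^1$ and $\mathfrak m$ is the mutual information of $X^1$ and $X^2$.*

*Proof.* Differentiating the marginal density gives $\mathbb E[V_1|X^1]=w_\mu(X^1)$. Hence $I(\mu)\le\mathcal I(f)$.

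Take $\zeta$ from Lemma 10, and put $\nu=\delta_{\mathbf X}$ and $\Delta=\mathcal W_1(\nu,\mu)$. Note that $\Delta$ is bounded. Since $Q_\nu(V-\zeta)\ge0$, estimate (17) and Young's inequality give

$$Q_\nu(V)\ge2Q_\nu(V,\zeta)-Q_\nu(\zeta)\ge2\int V\cdot T_\mu\zeta\,d\nu-Q_\mu(\zeta)-\varepsilon\|V\|_\nu^2-C'_\varepsilon\|\zeta\|_{C^1}^2\Delta.$$

The integral on the right has expectation $Q_\mu(w_\mu,\zeta)$. By (19),

$$\mathcal D(f)\ge2\lambda H(\mu)-2\varepsilon\,\mathcal I(f)-C'_\varepsilon R\min\{1,\mathcal I(f)\}\,\mathbb E\Delta.\tag{20}$$

For bounded $\phi$, Pinsker's inequality gives $|\operatorname{Cov}(\phi(X^1),\phi(X^2))|\le C\|\phi\|_\infty^2\mathfrak m^{1/2}$. The variance of $\int\phi\,d\nu$ is therefore at most $C\|\phi\|_\infty^2(n^{-1}+\mathfrak m^{1/2})$. By (18) and Young's inequality,

$$\mathbb E\Delta\le\eta+C_\eta(n^{-1/2}+\mathfrak m^{1/4})\le3\eta+C_\eta'\mathfrak m$$

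for all $n$ above a threshold that depends only on $\eta$. Thus $\min\{1,\mathcal I(f)\}\,\mathbb E\Delta\le3\eta\,\mathcal I(f)+C'_\eta\mathfrak m$. Choose $\eta$ with $3\eta C'_\varepsilon R\le\varepsilon$ and insert this into (20). ∎

**Lemma 12 (Subensembles).** *Let $f$ be a smooth positive symmetric density on $\mathbb T^N$. For $2\le n\le N$, let $\nu_n$ be the empirical measure of the last $n$ particles. Then*

$$\mathbb E\,Q_{\nu_n}(V)\le\mathcal D(f)+\omega(n)\,\mathcal I(f),$$

*where $\omega(n)\to0$ and $\omega$ does not depend on $N$ or $f$.*

*Proof.* The pairs $(X^i,V_i)$ are exchangeable, so

$$\mathbb E\,Q_{\nu_n}(V)=\mathbb E\big[V_N\cdot a(X^N,\nu_n)V_N\big]+\mathbb E\big[V_N\cdot K(X^N,X^{N-1},\nu_n)V_{N-1}\big]+O\big(\mathcal I(f)/n\big).$$

Subtract the same identity for $n=N$. By Lipschitz continuity in the measure and symmetry in the last two particles, the difference is at most

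$$C\,\mathcal I(f)/n+C\,\mathbb E\big[|V_N|^2\,\mathcal W_1(\nu_n,\nu_N)\big].$$

Condition on $X^N$ and on the unordered set of the other particles. Since $f$ is symmetric, this determines $V_N$. The other $n-1$ atoms of $\nu_n$ form a uniform sample without replacement from that set. For bounded $\phi$, the conditional second moment of $\int\phi\,d(\nu_n-\nu_N)$ is therefore at most $C\|\phi\|_\infty^2/n$. By (18), the conditional mean of $\mathcal W_1(\nu_n,\nu_N)$ is at most $\inf_\eta(\eta+C_\eta n^{-1/2})$, which tends to zero. ∎

*Proof of Proposition 5.* Fix $\varepsilon>0$, and enlarge $n_0$ so that $\omega(n)\le\varepsilon$ for $n\ge n_0$. Let $N\ge n_0$ and $\mathbf X\sim f\rho^{\otimes N}$. For $0\le l\le N-1$, let $\mu^l$ be the conditional law of $X^{l+1}$ given $X^1,\dots,X^l$, and put $h_l=\mathbb EH(\mu^l)$.

We have $w_{\mu^l}(X^{l+1})=\mathbb E[V_{l+1}|X^1,\dots,X^{l+1}]$. The chain rule for entropy and the log-Sobolev inequality for $\rho$ give

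$$H_N(f\rho^{\otimes N})=\sum_{l=0}^{N-1}h_l,\qquad0\le h_l\le C_0\,\mathcal I(f).\tag{21}$$

Let $l\le N-n_0$. Given $X^1,\dots,X^l$, the last $N-l$ particles have a smooth positive symmetric density whose logarithmic gradient is $(V_i)_{i>l}$. Each of them has conditional law $\mu^l$. The conditional mutual information of $X^{l+1}$ and $X^{l+2}$ therefore has mean $\mathbb E\,\mathrm{KL}(\mu^{l+1}|\mu^l)=h_{l+1}-h_l$.

Apply Lemma 11 to this conditional density, take expectations, and use Lemma 12:

$$2\lambda h_l\le\mathcal D(f)+4\varepsilon\,\mathcal I(f)+C_\varepsilon(h_{l+1}-h_l).$$

Sum over $0\le l\le N-n_0$. The last terms telescope. Bound their sum, and the remaining $n_0-1$ values of $h_l$, by (21). Since $\mathcal I(f)\le\mathcal D(f)/c$, we obtain

$$2\lambda H_N(f\rho^{\otimes N})\le\Big(1+\frac{4\varepsilon}c+\frac{C_0(C_\varepsilon+2\lambda n_0)}{cN}\Big)\mathcal E_N(f).$$

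Let $\lambda_N$ be the best constant in the asserted inequality. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\liminf_N\lambda_N\ge\lambda$. ∎

### A.4 Proofs of the Main Theorems

**Lemma 13 (Propagation of chaos).** *Under Assumption 1, every particle version started from $\mu_0^{\otimes N}$ satisfies $\delta_{\mathbf X_t}\to\mu_t$ in probability, for each $t$.*

*Proof.* For smooth $\phi$, Itô's formula gives

$$\int\phi\,d\delta_{\mathbf X_t}=\int\phi\,d\delta_{\mathbf X_0}+\int_0^t\!\!\int L_{\delta_{\mathbf X_s}}\phi\,d\delta_{\mathbf X_s}\,ds+O(\varepsilon_Nt)+\mathcal M_t,$$

where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle_t\le C(N^{-1}+\varepsilon_N)t$. Since $\mathcal P$ is compact, the empirical flows are tight in $C([0,T];\mathcal P)$. Every limit is almost surely a weak solution of $\partial_t\nu_t=L_{\nu_t}^*\nu_t$ with $\nu_0=\mu_0$.

A probability solution of a linear Fokker–Planck equation with bounded coefficients is the marginal flow of a solution of the associated martingale problem (Figalli, 2008, Theorem 2.6). Hence $\nu_t$ is the marginal flow of a solution of (1). Uniqueness gives $\nu_t=\mu_t$. ∎

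**From particles to the mean field.** Suppose that a particle version satisfies (7), with $\liminf\lambda_N\ge\lambda$ along a subsequence. Start it from $\mu_0^{\otimes N}$ with $H(\mu_0)<\infty$. Relative entropy is lower semicontinuous, and superadditive with respect to a product reference measure. Along that subsequence, Lemma 13 gives

$$H(\mu_t)\le\liminf H(\mathrm{Law}\,X_t^1)\le\liminf\frac1NH_N(\mathrm{Law}\,\mathbf X_t)\le e^{-2\lambda t}H(\mu_0).\tag{22}$$

Every exact system satisfies (7) with $\lambda_N=0$, by the data processing inequality.

**From (6) to dissipation.** Let $\mu_0=r\rho\in\mathcal P_+$. The variational formula for entropy and Itô's formula give

$$H(\mu_t)\ge\int\log r\,d\mu_t=H(\mu_0)-tD(\mu_0)+o(t).$$

Thus (6) implies $D\ge2\lambda H$ on $\mathcal P_+$.

**From Proposition 5 to (7).** The system (9) preserves exchangeability. Proposition 5 and Grönwall's inequality give (7) between any two times $0<s<t$. The entropy at time $s$ is at most the initial entropy, so we may let $s\downarrow0$.

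*Proof of Theorem 2.* We have $D\ge2\lambda_*H$, so Section 4.2 applies. Regularity and Pinsker's inequality give $\|u(\cdot,\mu)-u_0\|_\infty\le CH(\mu)^{1/2}$. Since $\nabla^*u_0=0$, formula (3) yields

$$D\ge a_0I-C(HI)^{1/2}\ge\frac{a_0}2I-CH\ge\frac{a_0}2I-\frac C{2\lambda_*}D.$$

Hence $D\ge cI$ for some $c\in(0,a_0)$. Take $K=A+\Lambda\Gamma$ from Proposition 4 with $c'=c/2$.

Lemma 3 gives an exact particle version and part 1. Proposition 5 gives $\liminf\lambda_N\ge\lambda_*$, and (22) gives $\limsup\lambda_N\le\lambda_*$. This is part 2. Part 3 follows from $a^N\succeq(c/2)\mathrm{Id}$ and the log-Sobolev inequality for $\rho^{\otimes N}$. ∎

*Proof of Theorem 1.* One direction is (22). For the other, assume (6). For an integer $m\ge1$, replace $(a,b)$ by $(a+m^{-1}\mathrm{Id},\,b+m^{-1}\nabla\log\rho)$. This leaves $u$ unchanged and replaces $D$ by $D+I/m$, which dominates both $I/m$ and $2\lambda H$.

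Propositions 4 and 5 and Lemma 3 apply to the new coefficients. They give exact systems whose error (4), measured against the original coefficients, is at most $C/m+C_m/N$. These systems satisfy (7) with rate at least $\lambda-1/m$ once $N\ge N_m$. Let $m=m(N)$ tend to infinity so slowly that $C_{m(N)}/N\to0$ and $N\ge N_{m(N)}$ for all large $N$. The resulting sequence is the required particle version. The final assertion is the case $\lambda=0$. ∎

### A.5 Moving the Correction into the Noise

*Proof of Theorem 7.* Let $\mathcal L_N$ be the generator built for Theorem 2. Define $\mathcal L_N'$ by keeping its off-diagonal blocks and replacing its drift and diagonal blocks by those of (12). Then

$$\mathcal L'_N-\mathcal L_N=\sum_i\big(e_i\cdot\nabla_i+E_i:\nabla_i^2\big).$$

We have $\delta_{\mathbf x}=\delta_{\mathbf x^{-i}}+N^{-1}(\delta_{x_i}-\delta_{\mathbf x^{-i}})$. Together with the proof of Lemma 3, this shows that $Ne_i$ and $NE_i$ are regular functions of $(x_i,\delta_{\mathbf x^{-i}})$, with bounds uniform in $N$. Put $p_i=e_i+\nabla_i^*E_i$. Then $|\nabla_jp_i|\le CN^{-2}$ for $j\ne i$, and

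$$\int\mathcal L_N'F\,d\rho^{\otimes N}=\sum_i\int p_i\cdot\nabla_iF\,d\rho^{\otimes N}.\tag{23}$$

Take $F=\phi(x_i)$. By (2), and because $u$ is linear in the measure, the left side equals $\int u_0\cdot\nabla\phi\,d\rho=0$. Let $\bar p_i(x_i)$ be the average of $p_i$ over the other particles under $\rho^{\otimes(N-1)}$. We have shown that $\nabla^*\bar p_i=0$. So $p_i$ may be replaced by $p_i-\bar p_i$ in (23), for every $F$.

Integrating out the other particles one at a time gives $p_i-\bar p_i=\sum_{j\ne i}d_{ij}$. Each $d_{ij}$ is smooth, has $\rho$-mean zero in $x_j$, and satisfies $|d_{ij}|\le CN^{-2}$. Let $R_{ij}=\mathcal G_{x_j}d_{ij}$. Then $|R_{ij}|\le CN^{-2}$ and

$$\int d_{ij}\cdot\nabla_iF\,d\rho^{\otimes N}=\int R_{ij}:\nabla_i\nabla_jF\,d\rho^{\otimes N}.$$

The operator $\widetilde{\mathcal L}_N=\mathcal L_N'-\sum_{i\ne j}R_{ij}:\nabla_i\nabla_j$ therefore satisfies $\int\widetilde{\mathcal L}_NF\,d\rho^{\otimes N}=0$ for all smooth $F$. It has the drift and diagonal blocks of (12). Averaging it over relabelings preserves both facts.

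The symmetric diffusion matrix $\tilde a^N$ of the averaged operator differs from $a^N$ by $O(N^{-1})$ in each diagonal block and by $O(N^{-2})$ in each other block. The difference has operator norm $O(N^{-1})$. Since $a^N$ is uniformly positive definite, $\tilde a^N\succeq(1-C/N)a^N$.

For large $N$ we thus obtain an exact diffusion. By (5) and Proposition 5, it satisfies (7) with rates tending to $\lambda_*$. Finally, let $\mathcal M^i$ be the martingale part of $X^i$, and put $W^i=\int(\sqrt2\,\sigma)^{-1}d\mathcal M^i$. Lévy's characterization shows that $W^i$ is a standard Brownian motion. The bound on the correlations follows from $\tilde a^N_{ij}=O(1/N)$. ∎

### A.6 Exactness on $\mathbb R^d$

*Proof of Theorem 8.* A particle version has smooth coefficients, a bounded diffusion matrix and a drift of linear growth. Its martingale problem is therefore well posed. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), $\rho^{\otimes N}$ is invariant as soon as $\int\mathcal L_NF\,d\rho^{\otimes N}=0$ for all $F\in C_c^\infty$.

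*Necessity.* Let $\mu=r\rho$, where $r$ is smooth, positive, and constant outside a compact set. For $f=r^{\otimes N}$, both $f$ and $\mathcal L_Nf$ are bounded, so (5) holds. Divide it by $N$ and let $N\to\infty$ to get $D(\mu)\ge0$. Continuity in $\sqrt r\in W^{1,2}(\rho)$ extends this to all laws of finite Fisher information.

*Sufficiency.* By the perturbation used for Theorem 1, it is enough to prove the second assertion. We replace $\Gamma$ by a kernel that also detects mass escaping to infinity.

Let $(e_\alpha)_{\alpha\ge1}$ be a dense sequence in $C_c^\infty(\mathbb R^d;\mathbb R^d)$. Let $(z_\alpha)_{\alpha\ge1}$ be dense in its subspace $\{\nabla^*z=0\}$. Rescale these fields so that the $C^l$ norms of $e_\alpha$, $\nabla^*e_\alpha$ and $z_\alpha$ are summable for every $l$. Put $e_0(x)=x/\langle x\rangle$. By Assumption 2, $\nabla^*e_0$ has bounded gradient and tends to $+\infty$ at infinity.

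For finitely supported $\mu$, define $s_\alpha=\int\nabla^*e_\alpha\,d\mu$, $s=(s_\alpha)_{\alpha\ge0}\in\ell^2$ and $\gamma_{\alpha\beta}=s_\alpha e_\beta-s_\beta e_\alpha$. Set

$$\Gamma(x,y,\mu)=\sum_{\alpha\ge1}z_\alpha(x)z_\alpha(y)^\top+\frac1{1+|s|^2}\sum_{0\le\alpha<\beta}\gamma_{\alpha\beta}(x)\gamma_{\alpha\beta}(y)^\top.$$

Then $\int\nabla_y^*\Gamma\,\mu(dy)=0$. The kernel and its first derivatives in $x$ and $s$ are bounded, and $|\nabla_{x_j}s(\delta_{\mathbf x})|\le C/N$. The computation in Lemma 3 therefore applies to $K=A+\Lambda\Gamma$ and gives $\varepsilon_N=O(1/N)$.

It remains to prove positivity at finitely supported measures. If it fails for every $\Lambda$, take $\mu_n,v_n,j_n$ as in (15). Again $\Gamma_{\mu_n}[j_n]\to0$. The vectors $(s_\alpha(\mu_n))_{\alpha\ge1}$ are bounded in $\ell^2$. Along a subsequence, $s_0(\mu_n)$ either tends to $+\infty$ or stays bounded.

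Suppose that $s_0(\mu_n)\to\infty$. The terms $\gamma_{0\beta}$ force $\langle j_n,e_\beta\rangle\to0$ for every $\beta\ge1$, so $j_n\to0$ against all functions in $C_0(\mathbb R^d)$. The functions $A(x,\cdot,m)$ form a precompact subset of $C_0(\mathbb R^d)$. The double integral in $Q^A_{\mu_n}(v_n)$ therefore tends to zero. Hence $\liminf Q^A_{\mu_n}(v_n)\ge c$, contrary to (15).

Suppose that $s_0(\mu_n)$ is bounded. Then $(\mu_n)$ is tight, and so is $(|j_n|)$ by the Cauchy–Schwarz inequality. As in Appendix A.2, we obtain limits $\mu$ and $j=v\mu\neq0$ that satisfy (16). They also satisfy

$$\langle j,z_\alpha\rangle=0,\qquad\langle J_\mu,e_\alpha\rangle\langle j,e_\beta\rangle=\langle J_\mu,e_\beta\rangle\langle j,e_\alpha\rangle\qquad(\alpha,\beta\ge1).$$

If $\mu\ne\rho$, the second relation gives $j=tJ_\mu$ with $t\neq0$. Then $\mu$ has finite Fisher information and $v=tw_\mu$, which contradicts (16).

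If $\mu=\rho$, the first relation says that $v$ is Lebesgue-orthogonal to all smooth, compactly supported, divergence-free fields. Hence $v=\nabla g$ with $g\in W^{1,2}_{\mathrm{loc}}$. Truncating $g$, cutting it off and mollifying shows that $v$ is an $L^2(\rho)$ limit of gradients of test functions. The first two limits in (13) hold for centered test functions, and they again contradict (16). ∎
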